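# Nearly Linear Bounds for the Smoothed VC Dimension of Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

Karpinski and Macintyre bounded the VC dimension of a sigmoidal network with $l$ parameters and $m$ nodes by $O((lm)^2)$. We prove a nearly linear bound for networks of fixed depth once the thresholds are perturbed at random, separately for each sample point, by an amount $\eta$ which may be exponentially small. All real weights and inputs are allowed, and dichotomies are counted exactly. For depth $D$ and affine nodes, the resulting bound on shattered sets is $O(lD^4\log(lm\log(2/\eta)))$. It also holds without randomness for sets whose shattering tolerates threshold errors of size $\eta$. For fixed $D\ge3$ and $\eta\ge2^{-l^{O(1)}}$, this gives the optimal order $l\log l$. The worst-case bound with no perturbation is not improved.

## INTRODUCTION

We consider feedforward networks with the activation function $\sigma(z)=1/(1+e^{-z})$. The bound $O((lm)^2)$ of [KM97] is the best published upper bound on their VC dimension that we know of (see [AB99; LRWW26]). It is much larger than the lower bounds $\Omega(l\log l)$ at depth three [M94] and $\Omega(l^2)$ at unbounded depth [KS97]. The square comes from Khovanskii's estimate for Pfaffian systems [K91]. A nearly linear bound is known for one hidden layer and small integer inputs [BW96].

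We improve the bound in the sense of smoothed analysis [ST04]. An adversary chooses $n$ inputs, and each receives a small random vector of threshold offsets. We then count the dichotomies produced by *all* real weight vectors, which may depend on the offsets. Theorem 5 bounds the logarithm of the expected count by

$$O\big(lD^4\log(nlm\log(2/\eta))\big).$$

The offsets can be regarded as additional inputs, so [KM97] applies to the same count, but it gives a term of order $(lm)^2$. At fixed depth, that term is replaced here by one linear in $l$ and logarithmic in $m$.

This falls short of improving the unperturbed VC dimension, because our bound grows like $\log\log(1/\eta)$ as $\eta\to0$. It also uses the particular form of $\sigma$, and does not cover general Pfaffian activations.

The closest earlier work is [PA22], which bounds covering numbers of sigmoidal networks with unrestricted weights when Gaussian noise is added *after* the activations; see also [MO98]. The logarithms of those covering numbers depend logarithmically on the inverse noise level. Noise after an activation erases the tails of $\sigma$, whereas noise in a threshold preserves them. Since $w\sigma(-z)\approx e^{\ln w-z}$ for large $z$, our networks can still compute towers of exponentials, and uniform approximation of $\sigma$ does not suffice. These towers are the main difficulty. For sparse polynomial systems, the disappearance of Khovanskii's quadratic exponent on average was shown in [BET19].

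Several ingredients are borrowed. We use Warren's theorem as in [GJ95], and refine a partition layer by layer as in [BMM98]. Rational approximation of circuits goes back to [PS94; SRK94], and the double sample to [VC71]. Our recursion on logarithms of terms resembles the preparation of logarithmic-exponential functions in [LR97].

Section 1 fixes the model and the tools. Section 2 proves the main result, Sections 3 and 4 apply it, and Section 5 discusses optimality.

## 1. THE SETTING

**1.1.** An architecture $A$ is a directed acyclic graph with $m$ computation nodes, one of which is the output node $\omega$. The *depth* of a node is the largest number of computation nodes on a path ending at it. Let $D$ be the maximal depth.

Each computation node $v$ carries a polynomial $P_v$ of degree at most $d$, where $d\ge1$, in the outputs of the computation nodes immediately preceding it. Its coefficients are affine functions of the parameter vector $y\in\mathbb R^l$, and they may depend on the input $x$ in any way. Ordinary sigmoidal networks, with or without shared weights, have $d=1$. Polynomial dependence on parameters, as in [KM97], is covered by counting each parameter monomial that occurs as a parameter.

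Put $q=(m+1)^d$. This bounds the number of monomials of degree at most $d$ in $m$ variables, and $q\ge\max(2^d,m,D)$. We write $\log$ for the binary logarithm, and
$$[a]_T=\max(-T,\min(T,a)).$$
All implied constants are absolute unless a quantity is declared fixed.

**1.2.** *Offsets.* Given $\delta\in[-1,1]^m$, define recursively
$$z_v=P_v\big(x,y;(\sigma(z_u))_u\big)+\delta_v .$$
The output on the pair $(x,\delta)$ is $1$ if $z_\omega>0$, and $0$ otherwise.

For $0<\eta\le1$, a random vector in $[-1,1]^m$ is *$\eta$-smooth* if its coordinates are independent and have densities at most $1/\eta$. The uniform distribution on $[-\eta,\eta]^m$ is an example.

**1.3.** The proof of the main result quotes two theorems.

THEOREM 1 ([W68]; see [GJ95]). *Any $N\ge1$ real polynomials of degree at most $\Delta\ge1$ in $r$ variables take at most $(8eN\Delta)^r$ sign vectors in $\{-,0,+\}^N$.*

THEOREM 2 ([N64]). *For every $j\ge5$ there is a rational function of degree at most $j$ that differs from $|t|$ by at most $3e^{-\sqrt j}$ on $[-1,1]$.*

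**1.4.** *Logarithms of affine functions.* Up to constants and bounded errors, many affine functions have only a few different logarithms.

LEMMA 3. *Let $f_1,\dots,f_N$ be affine functions on $\mathbb R^r$. There is a partition of $\mathbb R^r$ into $(2Nr)^{O(r)}$ parts, each with the following properties.*

(a) *Every $f_i$ has constant sign on the part.*

(b) *There is a list $b_1,\dots,b_p$ of nonvanishing $f_i$'s, with $p\le r+1$, such that every nonvanishing $f_i$ satisfies*
$$1\le f_i/(\gamma b_j)\le r+1$$
*throughout the part, for some index $j$ and some constant $\gamma\ne0$.*

*Proof.* We use the maximal determinant argument familiar from Auerbach bases. First partition by the signs of the $f_i$. On a given part, let $U$ be the span of all the $f_i$ modulo the span of the vanishing ones, and let $p=\dim U\le r+1$.

At each point, choose among the nonvanishing $f_i$ a basis $b_1,\dots,b_p$ of $U$ that maximizes
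$$|\det(b_1,\dots,b_p)|\Big/\prod_j|b_j|,$$
where the denominator is evaluated at the point. Subdivide according to this choice, for which there are at most $(N+1)^{r+1}$ possibilities.

For nonvanishing $f_i$, write $f_i=\sum_j\gamma_{ij}b_j$ in $U$. This identity holds pointwise on the part. Exchanging $b_j$ for $f_i$ multiplies the maximized quantity by $|\gamma_{ij}b_j|/|f_i|$. Hence
$$\max_j|\gamma_{ij}b_j|\le|f_i|\le(r+1)\max_j|\gamma_{ij}b_j|.$$
Subdividing by the signs of all the functions $\gamma_{ij}b_j\pm\gamma_{ij'}b_{j'}$ fixes a maximizing $j$ for each $i$. Take $\gamma=\pm\gamma_{ij}$. Theorem 1 gives the number of parts. ∎

**1.5.** *Tame formulas.* Let $T\ge10$, let $Y$ be a set, and let $\xi:Y\to\mathbb R^r$ be any map. Consider formulas built from polynomials of degree at most $2$ in $\xi$, using signed sums of at most $T$ terms, products of two terms, and the functions $|t|$, $e^t$, $\ln t$ and $1/t$. Such a formula is *tame on $Y$* if, at every point of $Y$,

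- all intermediate values have absolute value at most $e^{3T}$;
- all arguments of $e^t$ lie in $[-2T,2T]$;
- all arguments of $\ln t$ lie in $[1/2,3T]$;
- all arguments of $1/t$ are at least $1$.

Maxima, minima and truncations are expressed through $|t|$.

LEMMA 4. *A tame formula of depth $h\ge1$ is within $e^{-T}$, throughout $Y$, of a rational function of $\xi$ of degree $(hT)^{O(h)}$ whose denominator does not vanish on $\xi(Y)$.*

*Proof.* Enlarge each permitted range by $1/4$ at its ends. On the enlarged ranges, every operation is $e^{4T}$-Lipschitz for the maximum norm.

Put $\varepsilon=e^{-6hT}$. Approximate $|t|$ by a rescaling of the function in Theorem 2, $e^t$ by its Taylor polynomial at $0$, and $\ln t$ by its Taylor polynomial at $4T$. Degree $(hT)^{O(1)}$ suffices for error $\varepsilon$ on the enlarged ranges.

By induction, the error after $j\le h$ levels is at most $e^{5jT}\varepsilon\le e^{-T}$, so the arguments stay in those ranges. Each level multiplies the degree by $(hT)^{O(1)}$. ∎

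## 2. THE MAIN RESULT

**2.1.** Our aim is the following bound.

THEOREM 5. *Let $x_1,\dots,x_n$ be arbitrary inputs, and let $\delta^1,\dots,\delta^n$ be independent $\eta$-smooth vectors. Let $Z$ be the number of output vectors of $A$ on the pairs $(x_i,\delta^i)$ as $y$ ranges over $\mathbb R^l$. Then*
$$\log\mathbb E Z=O\big(lD^4\log(nlq\log(2/\eta))\big).$$

We first define regular computations and show that they are likely. We then describe all regular computations by a short list of words.

**2.2.** *Expansion in the tails.* Fix $x$, $y$ and a sign vector $s\in\{\pm1\}^m$, and introduce a variable $\tau_u$ for each computation node. In $P_v$, replace the output of $u$ by $1-\tau_u$ if $s_u=1$, and by $\tau_u$ if $s_u=-1$. Call the resulting polynomial $E_v$.

For a polynomial $E=\sum_\alpha c_\alpha\tau^\alpha$ of degree at most $d$, its *height* is the largest depth of a node whose variable occurs in it. Constants have height $0$. If $E$ is not constant, let $J(E)$ consist of $0$ and all $\alpha$ with $c_\alpha\ne0$, and define
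$$F_0=\ln\max(1,|c_0|),\qquad F_\alpha=\ln|c_\alpha|-\sum_u\alpha_us_uE_u\quad(0\ne\alpha\in J(E)).$$

The *children* of $E$ are the polynomials $F_\alpha$ and the differences $F_\beta-F_\alpha$ for distinct $\alpha,\beta\in J(E)$. There are at most $q^2$ of them, each of degree at most $d$. They have smaller height than $E$, since the height of $E_u$ is less than the depth of $u$. Constants have no children.

Let $\mathcal E(x,y,s)$ consist of the $E_v$ and all their descendants. It has at most $D$ generations and at most $mq^{2D}$ members. It does not depend on $\delta$.

Given $\delta$, we always evaluate these polynomials at $\tau_u=\sigma(-|z_u|)$. The *true* sign vector has $s_u=1$ exactly when $z_u>0$. For this vector,
$$z_u=E_u+\delta_u,\qquad \ln\tau_u=-s_uE_u-g_u,\tag{1}$$
where
$$g_u=s_u\delta_u+\ln\big(1+e^{-|E_u+\delta_u|}\big),\qquad |g_u|\le2.$$

Call $(x,\delta)$ *$\rho$-regular at $y$* if $|z_v|\ge\rho$ for all $v$ and, for the true $s$,
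$$|E|\ge\rho\sum_\alpha|c_\alpha|\tau^\alpha\qquad\text{for all }E\in\mathcal E(x,y,s).\tag{2}$$

LEMMA 6. *Given $n$ and $\eta$, there is $\rho\le1/2$ with $\log(1/\rho)\le q^{O(1)}\log(2n/\eta)$ and the following property. For any fixed $x,y$ and any $\eta$-smooth $\delta$, the pair $(x,\delta)$ is $\rho$-regular at $y$ with probability at least $1-1/(2n)$.*

*Proof.* Let $0<\theta\le1/2$ and $\rho=\theta^{dm}$. Number the nodes $1,\dots,m$ in topological order.

Fix any sign vector $s$, a polynomial $E\in\mathcal E(x,y,s)$, an index $j$, and a monomial in $\tau_{j+1},\dots,\tau_m$. The coefficient of this monomial in $E$ is a polynomial in $\tau_1,\dots,\tau_j$. Conditioning on $\delta_1,\dots,\delta_{j-1}$ makes it a fixed univariate polynomial $p(\tau_j)=\sum_i a_i\tau_j^i$, and makes $z_j-\delta_j$ constant.

If $p\ne0$, call a complex root $\zeta$ of $p$ *bad* if
$$\big|\tau_j-|\zeta|\big|<\theta(\tau_j+|\zeta|).$$
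This confines $\ln\tau_j$ to an interval of length at most $5\theta$. The function $\ln\sigma(-a)$ has derivative at most $-1/2$ for $a\ge0$. Thus $z_j$ is confined to a set of measure at most $20\theta$, and a given root is bad with probability at most $20\theta/\eta$.

If no root is bad and $a$ is the leading coefficient of $p$, then
$$|p(\tau_j)|\ge\theta^d|a|\prod_\zeta(\tau_j+|\zeta|)\ge\theta^d\sum_i|a_i|\tau_j^i .$$
The inequality between the outer terms also holds for $p=0$. If it holds for all the choices above, induction on $j$ gives (2).

Finally, $|z_v|<\rho$ has probability at most $2\rho/\eta$. The total probability of failure is therefore at most
$$22\cdot2^m m^2d\,q^{2D+1}\theta/\eta .$$
Choose $\theta$ to make this equal to $1/(2n)$. ∎

**2.3.** The next statement involves no randomness.

PROPOSITION 7. *Let $0<\rho\le1/2$, and fix $n$ pairs $(x_i,\delta^i)$. There is a set $\mathcal W\subseteq\{0,1,*\}^n$ with*
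$$\log|\mathcal W|=O\big(lD^4\log(nlq\log(1/\rho))\big)$$
*such that every $y\in\mathbb R^l$ has a word $w\in\mathcal W$ satisfying:*

(a) *if $w_i\ne*$, then $w_i$ is the output on $(x_i,\delta^i)$;*

(b) *if $w_i=*$, then $(x_i,\delta^i)$ is not $\rho$-regular at $y$.*

*Proof.* Put
$$R=D(l+1),\quad T=Clq^2\log(1/\rho),\quad M_0=3+\frac{T+3}{\rho},\quad K=4q^{10}M_0 .$$
For a sufficiently large absolute constant $C$, we have
$$T\ge\max(10,R,4q),\qquad K^De^{-T}\le\rho/8.\tag{3}$$
Since $e^d\le q^2$, it follows that $e^{T-2d}\ge M_0$.

We refine a partition of $\mathbb R^l$ in $D$ rounds, starting with one part. After round $t$, each part has a set of *starred* indices, and two conditions hold:

- a starred pair is not $\rho$-regular at any point of the part;
- for every other pair, the signs of all $z_v$ of depth at most $t$ are constant on the part.

After round $D$, each part supplies one word.

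To describe round $t$, fix a part left by the previous round. For each unstarred pair, consider the polynomials $E_v$ with $v$ of depth at most $t$, and all their descendants. Their definition uses only signs at depth less than $t$, which are already fixed. We treat all these pairs simultaneously and omit the index $i$.

*Step 1: the constant terms.* We subdivide the part and construct a list $\xi$ of real functions on each new part, beginning with the coordinates of $y$. We proceed by generations, with the $E_v$ as generation $0$.

The induction hypothesis at generation $\nu$ is that every coefficient $c_\alpha$ with $\alpha\ne0$ is affine in $y$, and every constant term has the form
$$c_0=f(y,\lambda^\nu)+\phi.\tag{4}$$
Here $\lambda^\nu$ is a common list of at most $\nu(l+1)$ coordinates of $\xi$, the function $f$ is affine, and $\phi$ is a tame formula of depth $O(\nu)$ with $|\phi|\le T$. At generation $0$ take $\phi=0$.

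Apply Lemma 3 to all the functions $f$ and $c_\alpha$, $\alpha\ne0$, of this generation, regarded as affine functions of $(y,\lambda^\nu)$. Subdivide also by the signs of $f\pm2T$. On each resulting part the sets $J(E)$, and hence the list of children, are fixed.

Lemma 3 supplies at most $(\nu+1)(l+1)\le R$ functions $b_j$. Adjoin $\ln|b_j|$ and $1/b_j$ to $\xi$, and put $\lambda^{\nu+1}=(\ln|b_j|)_j$. For a nonvanishing $c_\alpha$ with $\alpha\neq 0$,
$$\ln|c_\alpha|=\ln|b_j|+\ln|\gamma|+\ln\frac{c_\alpha}{\gamma b_j}.$$
The last argument is a quadratic polynomial in $\xi$ with values in $[1,R]$.

For $c_0$ there are two cases. If $|f|<2T$, then $c_0$ itself is tame and $|c_0|\le3T$. Thus $[c_0]_T$ and $F_0$ are tame, and $0\le F_0\le\ln(3T)$.

If $|f|\ge2T$, then $[c_0]_T$ is the constant $T$ or $-T$, and
$$F_0=\ln|b_j|+\ln|\gamma|+\ln\Big(\frac f{\gamma b_j}+\frac1{\gamma b_j}\,\phi\Big)$$
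for the $j$ and $\gamma$ belonging to $f$. The last argument lies in $[1/2,3R/2]$, and $|1/(\gamma b_j)|\le1$. So the last term is tame.

The constant term of a child is an affine function of $y$ plus at most two of these logarithms, with signs. It therefore has the form (4) at generation $\nu+1$, with remainder at most $2\ln(3T)\le T$. The other coefficients of a child are integer combinations of coefficients of the $E_u$, so they are affine in $y$. This completes the induction.

At the end, $\xi$ has at most $l+2DR$ coordinates. For every $E$, the signs of the $c_\alpha$ with $\alpha\ne0$ are fixed, and $[c_0]_T$ is a tame formula of depth $O(D)$.

*Step 2: the values.* Let $E$ be nonconstant. For $\alpha\in J(E)$, put
$$g_\alpha=\sum_u\alpha_ug_u,\qquad \mu_\alpha=e^{F_\alpha-g_\alpha}.$$
Put also $\chi_0=[c_0]_1$, and $\chi_\alpha=\operatorname{sign}c_\alpha$ for $\alpha\ne0$. By (1), $\mu_\alpha=|c_\alpha|\tau^\alpha$ for $\alpha\neq0$, while $\mu_0=\max(1,|c_0|)$. Hence $E=\sum_\alpha\chi_\alpha\mu_\alpha$. Define
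$$M=\sum_\alpha\mu_\alpha,\qquad p_\alpha=\frac{\mu_\alpha}M,\qquad X=\min(M_0,M)\sum_\alpha\chi_\alpha p_\alpha .$$

Call $E$ *safe at $y$* if $M\le M_0$ or $|X|\ge T$. Since $X=E\min(M_0,M)/M$, safety implies $[X]_T=[E]_T$. Constants are always considered safe.

We define formulas $\widehat E$ by induction on height. For constant $E$, let $\widehat E=[c_0]_T$. Otherwise put
$$\widehat g_\alpha=\sum_u\alpha_u\Big(s_u\delta_u+\ln\big(1+e^{-|\widehat E_u+\delta_u|}\big)\Big),$$
$$\widehat M=\min\Big(M_0,\sum_\alpha\exp(\widehat F_\alpha-\widehat g_\alpha)\Big),$$
$$\widehat p_\alpha=\Big(1+\sum_{\beta\ne\alpha}\exp\big(\widehat{F_\beta-F_\alpha}-\widehat g_\beta+\widehat g_\alpha\big)\Big)^{-1},$$
$$\widehat X=\widehat M\sum_\alpha\chi_\alpha\widehat p_\alpha,\qquad \widehat E=[\widehat X]_T .$$
Every hatted polynomial has value in $[-T,T]$, and $|\widehat g_\alpha|\le2d$. Thus all these formulas are tame, whether or not any polynomial is safe. Their depth is $O(D)$.

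We claim that, if all polynomials of height less than $h$ belonging to a pair are safe at $y$, then every nonconstant $E$ of height $h$ belonging to it satisfies
$$|\widehat M-\min(M_0,M)|\le K^he^{-T},\qquad|\widehat X-X|\le K^he^{-T}.\tag{5}$$

Put $\varepsilon=K^{h-1}e^{-T}$. By induction, $|\widehat F-[F]_T|\le\varepsilon$ for all $F$ of smaller height. The function $\ln(1+e^{-|a+\delta_u|})$ is $1$-Lipschitz in $a$, and is at most $e^{1-T}$ for $|a|\ge T$. Therefore $|\widehat g_\alpha-g_\alpha|\le4d\varepsilon$.

In the formulas for $\widehat M$ and $\widehat p_\alpha$, first replace each $\widehat F$ by $[F]_T$ and each $\widehat g_\beta$ by $g_\beta$. Every exponent changes by at most $9d\varepsilon$. As functions of the exponents in the maximum norm, the two formulas are respectively $M_0$-Lipschitz and $1$-Lipschitz.

Next remove the truncations. If a polynomial in the first formula exceeds $T$, that formula equals $M_0$ both before and after. If a polynomial in the second exceeds $T$, both values lie in $[0,e^{4d-T}]$. In the remaining cases, each of at most $q$ exponentials changes by at most $e^{4d-T}$.

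Since $9d+qe^{4d}\le2q^9$, we obtain
$$|\widehat p_\alpha-p_\alpha|\le2q^9\varepsilon,\qquad|\widehat M-\min(M_0,M)|\le2q^9M_0\varepsilon .$$
These give $|\widehat X-X|\le4q^{10}M_0\varepsilon$, proving (5).

*Step 3: the signs.* By Lemma 4 and (3), the formulas $\widehat M,\widehat X,\widehat E_v$ are within $\rho/8$ of rational functions $\widetilde M,\widetilde X,\widetilde E_v$ of $\xi$, of degree $T^{O(D)}$. Subdivide by the signs of all the functions
$$\widetilde M-(M_0-1),\qquad\widetilde X\pm(T+1),\qquad\widetilde E_v+\delta_v\pm\rho/2 .$$
On a resulting part, star a pair if either of the following occurs:

(i) some nonconstant $E$ belonging to it has $\widetilde M\ge M_0-1$ and $|\widetilde X|\le T+1$;

(ii) some node $v$ of depth $t$ has $|\widetilde E_v+\delta_v|\le\rho/2$.

Suppose the pair is not starred. We show by induction on height that all its polynomials are safe. By (3) and (5), $\widetilde M$ and $\widetilde X$ are within $\rho/4$ of $\min(M_0,M)$ and $X$. The failure of (i) then gives $M<M_0$ or $|X|>T$, as required.

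Consequently $|\widetilde E_v-[E_v]_T|\le\rho/4$. The number $[E_v]_T+\delta_v$ has the sign of $z_v$. Since (ii) fails, this is also the sign of $\widetilde E_v+\delta_v$, which is constant on the part.

Conversely, suppose the pair is $\rho$-regular at some $y$ in the part. By (2), $|E|\ge\rho(M-1)$. Whenever $M\ge M_0-2$, we therefore have
$$|X|\ge\rho\big(\min(M_0,M)-1\big)\ge T+3 .$$
So all its polynomials are safe, (5) applies, and (i) cannot occur. Also $|[E_v]_T+\delta_v|\ge\rho$, which excludes (ii). The pair is not starred. Both conditions on round $t$ are now verified.

*Step 4: counting.* In one round, Step 1 uses at most $D$ applications of Lemma 3, with the accompanying cuts. Each involves $O(nmq^{2D+1})$ affine functions of at most $R$ variables.

Step 3 uses $O(nmq^{2D})$ rational functions of degree $T^{O(D)}$ in $O(lD^2)$ variables. Multiply each numerator by its denominator and apply Theorem 1. Relations among the coordinates of $\xi$ can only reduce the number of sign vectors.

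Thus each round increases the logarithm of the number of parts by
$$O\big(lD^2(\log n+D\log T)\big).$$
There are $D$ rounds, and $\log T=O(\log(lq\log(1/\rho)))$. ∎

**2.4.** *Conclusion of the proof of Theorem 5.* Choose $\rho$ by Lemma 6, and let $\bar\delta^i$ be independent copies of the $\delta^i$. Let $Z'$ count the output vectors on the pairs $(x_i,\delta^i)$ that are produced by some $y$ at which all the pairs $(x_i,\bar\delta^i)$ are $\rho$-regular. The events involved are projections of Borel sets, so they are measurable.

Given the $\delta^i$, choose one $y$ for each of the $Z$ output vectors. By Lemma 6, each chosen $y$ qualifies for $Z'$ with probability at least $1/2$. Hence
$$\mathbb EZ\le2\,\mathbb EZ'.$$

Now fix all $2n$ offset vectors, and take $\mathcal W$ from Proposition 7 for the corresponding $2n$ pairs. Independently for each $i$, exchange $\delta^i$ and $\bar\delta^i$ with probability $1/2$. This operation preserves their joint distribution.

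By property (b), a word can belong to a qualifying $y$ only if all its stars fall on the unbarred side. For a word with $j$ stars, this has probability at most $2^{-j}$. By property (a), the word then accounts for at most $2^j$ output vectors.

The mean of $Z'$ over the exchanges is therefore at most $|\mathcal W|$. The bounds on $|\mathcal W|$ and $\log(1/\rho)$ give the theorem. ∎

## 3. APPLICATIONS

Throughout Sections 3 and 4, put
$$V=lD^4\log\big(lq\log(2/\eta)\big).$$

**3.1.** *Smoothed VC dimension.* Since $D\le q$, Theorem 5 gives $\mathbb EZ\le2^{n/2}$ once $n$ exceeds a sufficiently large constant multiple of $V$. Markov's inequality yields:

COROLLARY 8. *There is an absolute constant $C$ such that any $n\ge CV$ inputs, with independent $\eta$-smooth offsets, are shattered with probability at most $2^{-n/2}$.*

**3.2.** *Sample complexity.* Suppose that labeled inputs come from an arbitrary distribution, and that the network uses a fresh $\eta$-smooth offset on each example. Under the usual measurability assumptions, the Vapnik–Chervonenkis inequality bounds by
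$$8\,\mathbb EZ\,e^{-n\varepsilon^2/32}$$
the probability that empirical and true error differ by more than $\varepsilon$ for some $y$ [DGL96, Chapter 12].

Apply Theorem 5 conditionally on the inputs. Uniform accuracy $\varepsilon$ then holds with probability at least $1-p$ for a sample of size
$$O\Big(\varepsilon^{-2}\big(V+lD^4\log(1/\varepsilon)+\log(1/p)\big)\Big).$$
No margin and no bound on weights or inputs is assumed.

## 4. APPLICATION TO NETWORKS WITHOUT NOISE

**4.1.** Say that $y$ realizes a labeling *with tolerance $\eta$* if the output on each input equals its label for every $\delta\in[-\eta,\eta]^m$. Let $\mathrm{VC}_\eta(A)$ be the largest size of a set all of whose labelings can be realized in this way. Only the thresholds must tolerate errors. The other weights may have unlimited size and precision.

If the output threshold is a separate programmable parameter, then $\mathrm{VC}_\eta(A)$ equals the ordinary VC dimension for all sufficiently small $\eta$. Indeed, on a finite shattered set we may arrange that all the values $z_\omega$ are nonzero, and then use continuity.

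A set shattered with tolerance $\eta$ remains shattered under all offsets in $[-\eta,\eta]^m$. Corollary 8 therefore gives:

THEOREM 9. *For $0<\eta\le1$,*
$$\mathrm{VC}_\eta(A)=O\big(lD^4\log(lq\log(2/\eta))\big).$$

For fixed $D$ and $d$, with $m\le l^{O(1)}$ and $\eta\ge2^{-l^{O(1)}}$, this is $O(l\log l)$.

**4.2.** *Boolean functions.* Apply Theorem 5 to all $2^k$ points of $\{0,1\}^k$. Every Boolean function computed with tolerance $\eta$ is counted in $Z$ for every choice of offsets in $[-\eta,\eta]^m$. The number of such functions is thus at most $2^{O(lD^4k+V)}$.

**4.3.** *An explicit lower bound.* Let $k$ be a power of two. The selection function takes an address $a\in\{0,1\}^{\log k}$ and a table $b\in\{0,1\}^k$, and returns $b_a$. For sigmoidal circuits with unrestricted weights, Koiran [K96] deduced from [KM97] that it needs $\Omega(k^{1/4})$ gates. At depth two, $\Omega(k/\log k)$ gates are needed [LRWW26]. Neither result assumes any tolerance.

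COROLLARY 10. *A sigmoidal circuit of fixed depth, with affine gates and arbitrary real weights, that computes selection with tolerance $\eta\ge2^{-k^{O(1)}}$ has $\Omega(k/\log k)$ gates.*

*Proof.* We use Koiran's reduction. Fixing $b$ changes only the thresholds of the $m$ gates. Regard these thresholds as $l=m$ parameters, and regard $a$ as the input. The $k$ addresses are then shattered with tolerance $\eta$. Theorem 9 gives $k=O(m\log(mk))$, and the claim follows. ∎

## 5. OPTIMALITY OF THE BOUND

There are threshold networks of depth three with $l$ weights and VC dimension $\Omega(l\log l)$ [M94]. On a finite sample we may assume that no gate receives the value zero. Multiply all weights and thresholds by a large factor, and replace the gates by sigmoids. By induction on depth, the gate outputs tend to the original ones, uniformly over offsets in $[-1,1]^m$.

Hence these networks have $\mathrm{VC}_1(A)=\Omega(l\log l)$. Corollary 8 and Theorem 9 are therefore optimal up to a constant factor for fixed $D\ge3$ and $d$, when $m$ and $\log(1/\eta)$ are polynomial in $l$. We do not claim that the factor $D^4$ is optimal. For very deep networks, the bound of [KM97] can be the smaller one.

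The case $\eta=0$ remains open here, but Theorem 9 restricts the possible examples. At fixed depth and degree, with $m\le l^{O(1)}$, shattering $l^{1+\varepsilon}$ points for a fixed $\varepsilon>0$ forces
$$\log(1/\eta)\ge2^{\Omega(l^\varepsilon)}.$$
Any such network that exceeds linear VC dimension by a power must therefore, for some labeling, be sensitive to doubly exponentially small changes of its thresholds.
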